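# Limits to variance reduction by product submodels in Monte Carlo integration

Claude

*Autonomous unpublished manuscript*

**Summary.** Kong, McCullagh, Meng, Nicolae and Tan treated Monte Carlo integration as the estimation of an unknown base-line measure. With that measure restricted to be a product, they found that a ratio of normalizing constants has simulation variance $o(n^{-1})$, apparently $O(n^{-2})$, if the two distributions have equal marginals. Their samplers had independent components. We study how much of this gain survives when $n$ independent draws come from one sampler with dependent components. Let $K$ be its density relative to the product of its marginals. If $\frac12\le K\le B$, the importance weights have variance at most 1 and the marginals of a fixed order $k-1$ agree, the minimax mean-squared error is of order $1/(n+n^k/B)$. It is attained by averaging over rematchings of the components. Maximum likelihood can be worse by a factor of order $B$, and can be worse than ignoring the submodel. For two factors, rematching is asymptotically efficient whenever the weights have finite variance, and its variance is determined within a constant factor whenever $K$ is bounded away from 0. Also for two factors, a maximal correlation below 1 can replace the lower bound on $K$ once $n$ exceeds a multiple of $B\log(2B)$. For three factors and unrestricted $K$, an example shows that equal marginals may bring no asymptotic gain to any estimator. Cost is measured in draws throughout.

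*Keywords*: Broken sample; Importance sampling; Iterative proportional scaling; Log-linear model; Minimax lower bound; Normalizing constant; Permanent; Semiparametric model

## 1. Normalizing constants and product measures

Let $\mu$ be a measure on $\Gamma=\Gamma_1\times\dots\times\Gamma_l$ and let
$$c_r=\int_\Gamma q_r\,d\mu,\qquad r=0,1.$$
The ratio $\theta=c_1/c_0$ is to be estimated from $n$ independent draws from $dP=q_0\,d\mu/c_0$. Kong *et al.* (2003) proposed that $\mu$ be regarded as an unknown parameter, so that whatever is retained of our knowledge of $\mu$ defines a submodel. If nothing is retained, maximum likelihood gives the sample mean of $f=q_1/q_0$, with variance $\sigma^2/n$.

Their section 3.5 retains the fact that $\mu=\mu_1\times\dots\times\mu_l$, which gives a log-linear model with main effects only. They noted that the leading term of the variance disappears for two distributions with the same one-dimensional marginals, and their simulations suggested the rate $n^{-2}$. Those calculations used samplers with independent components. The estimator is then an average over the grid of $n^l$ recombined points, and its exact variance is known (Kuntz *et al.*, 2022).

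A posterior or Gibbs distribution seldom has independent components, although its base-line measure is still a product. We ask what the submodel is worth in that case. Let $Q$ be the product of the marginals of $P$, and let $K=dP/dQ$. Suppose that $\frac12\le K\le B$, that $\sigma^2\le1$ and that the marginals of order $k-1$ agree. Theorem 6 shows that, for fixed $k$ and uniformly in $n$ and $B$, the minimax mean-squared error has order
$$\frac1{n+n^k/B}.\tag{1.1}$$
The lower bound covers all estimators, including those that are told that the marginals agree. The upper bound is attained by conditioning on the sufficient statistic, and in general it is not attained by maximum likelihood. Theorems 1–4 describe what happens when the bounds on $K$ are relaxed.

The closest earlier work is that of Harchaoui *et al.* (2024). For two factors the conditional estimator is their discrete Schrödinger bridge. They obtained its normal and second-order limit laws for a fixed kernel, assuming among other things that $K$ is square integrable and that the maximal correlation is below 1. The maximum likelihood estimator is the plug-in estimator of entropic optimal transport, for which Rigollet and Stromme (2025) and González-Sanz and Hundrieser (2023) gave root-$n$ theory with bounded costs.

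The sufficient statistic is the broken sample of DeGroot and Goel (1980), whose likelihood ratio against independence was studied by Bai and Hsing (2005) and Jiao *et al.* (2025). Finite sample bounds without product structure were given by Chatterjee and Diaconis (2018), Block and Shetty (2026) and Micaletto (2026). We know of no earlier matching bounds for the higher-order term with dependent samplers, and of no efficiency theorem for them that is free of conditions on $K$.

## 2. Illustration

Let $\mu$ be counting measure on $\{1,\dots,m\}^2$, and let
$$q_0(x,y)=1+m\,I(x=y),\qquad q_1(x,y)=1.$$
Both distributions have uniform marginals, $\theta=\frac12$, and $K=q_0/2$ lies between $\frac12$ and $(m+1)/2$. We compare three estimators when $m$ and $n/m$ are large.

(a) The sample mean of $f$ has standard deviation close to $1/(2\sqrt n)$.

(b) The maximum likelihood estimator in the product submodel has error close to $m/(6n)$, as is shown in Section 6.

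(c) The conditional expectation of the sample mean, given the row and column totals, is unbiased. By lemma 2 its standard deviation is at most $\sqrt m/n$.

For $m=10^4$ and $n=10^6$ these formulae give $5\times10^{-4}$, $17\times10^{-4}$ and $10^{-4}$. The squared errors of both submodel estimators decrease like $n^{-2}$. Nevertheless maximum likelihood needs of the order of $m^2$ draws to overtake the sample mean, whereas conditioning gives a large gain as soon as $n/m$ is large.

## 3. A log-linear submodel

### 3.1. Problem formulation

The $\Gamma_j$ are standard Borel spaces and the $\mu_j$ are $\sigma$-finite. The function $q_0$ is non-negative with $0<c_0<\infty$. The function $q_1$ may take either sign but vanishes where $q_0$ does. We assume that $\sigma^2=\operatorname{var}(f)$ is finite. The analyst knows $q_0$ and $q_1$, knows that $\mu$ is a product, and observes independent draws $Z_1,\dots,Z_n$ from $P$.

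Expectations and $L^2$-norms refer to $P$ or its powers unless marked otherwise. The marginals of $P$ are $Q_1,\dots,Q_l$, and their product $Q$ dominates $P$. For two factors we write $Z=(X,Y)$.

Let $\mathcal A$ be the closure in $L^2(P)$ of the sums $a_1(x_1)+\dots+a_l(x_l)$ of bounded functions. Write
$$f=f_A+f_\perp,\qquad V=\operatorname{var}(f_A),$$
where $f_A$ is the projection on $\mathcal A$. Tilting each $\mu_j$ by $\exp(ta_j)$ keeps $\mu$ in the submodel. Hence $V$ is a lower bound for the local asymptotic minimax variance (van der Vaart (1998), theorem 25.21).

We say that *the marginals of order $k-1$ agree* if the conditional mean of $f$ given any $k-1$ components is $\theta$. If $q_1$ defines a distribution, this says that it shares those marginals with $P$. For $k=2$ it is equivalent to $V=0$.

### 3.2. Averaging over rematchings

The *margins* of the sample are the $l$ unordered lists of observed components. A rematching $\pi$ permutes each of components $2,\dots,l$ among the draws, producing points $Z_1^\pi,\dots,Z_n^\pi$. Given the margins, and whatever the product measure, $\pi$ has probability proportional to $w(\pi)=\prod_iq_0(Z_i^\pi)$. The conditional expectation of the sample mean is therefore the statistic
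$$T_n(f)=\sum_\pi w(\pi)\,\frac1n\sum_{i=1}^nf(Z_i^\pi)\Big/\sum_\pi w(\pi).\tag{3.1}$$
It is unbiased, with variance at most $\sigma^2/n$.

If a function of the margins has mean 0 under every finitely supported product measure, then a polynomial in the masses vanishes identically, so the function is 0 at all attainable margins. Thus $T_n(f)$ has the least variance among estimators that are unbiased for every product measure.

The sample mean of $f_A$ is a function of the margins and is uncorrelated with the sample mean of $f_\perp$. Consequently
$$\operatorname{var}\{T_n(f)\}=V/n+\|T_n(f_\perp)\|^2.\tag{3.2}$$

The next lemma bounds the last term without reference to the ratio (3.1). Call $h\in L^2(P^d)$ *balanced* if its conditional mean, given the margins of its $d$ arguments, is 0. For $S\subset\{1,\dots,d\}$ put $h_S=E(h\mid Z_s,\,s\in S)$. Let $h_\bullet=\sum_sh_{\{s\}}$, regarded as a function of a single point of $\Gamma$.

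**Lemma 1.** If $h$ is balanced and $n\ge d$, then $h_\bullet\perp\mathcal A$ and
$$\|T_n(h_\bullet)\|\le\sum_{j=2}^d(j/n)^{j/2}\sum_{|S|=j}\|h_S\|.$$

*Proof.* For additive $a$ we have $E(ah_\bullet)=E\{h\sum_sa(Z_s)\}=0$.

Let $U$ be the average of $h$ over ordered $d$-tuples of distinct draws. Its conditional mean given the margins of the whole sample is 0. By the decomposition of Hoeffding (1948), $U$ is the sample mean of $h_\bullet$ plus a degenerate $U$-statistic for each $S$ with $|S|\ge2$. If $|S|=j$, that statistic has norm at most
$$\binom nj^{-1/2}\|h_S\|\le(j/n)^{j/2}\|h_S\|.$$
Conditioning on the margins does not increase norms, and the result follows. ∎

For two factors, balanced functions come from alternating cycles, the familiar moves for contingency tables (Diaconis and Sturmfels, 1998). With subscripts modulo $d\ge2$, put
$$W=\prod_{s=1}^dK(X_{s+1},Y_s).\tag{3.3}$$
The measure $\gamma_d=W\cdot P^d$ has density $\prod_sK(x_s,y_s)K(x_{s+1},y_s)$ relative to $Q^d$. The *reflection* $x_s\mapsto x_{3-s}$, $y_s\mapsto y_{2-s}$ exchanges the pairs $(x_s,y_s)$ with the pairs $(x_{s+1},y_s)$. It preserves both $\gamma_d$ and the margins. So $W\psi$ is balanced whenever it is square integrable and $\psi$ changes sign under the reflection.

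### 3.3. Two factors

**Theorem 1.** If $l=2$, then $n\operatorname{var}\{T_n(f)\}\to V$. In particular, equal marginals always give variance $o(n^{-1})$.

*Proof.* Let $\mathcal N$ be the set of $g\perp\mathcal A$ with $n\|T_n(g)\|^2\to0$. It is a closed subspace because $n\|T_n(g)\|^2\le\|g\|^2$. By lemma 1 it contains $h_\bullet$ for each balanced $h$. In view of equation (3.2), it suffices to show that a function $g$ orthogonal to both $\mathcal A$ and $\mathcal N$ is 0.

Let $A_d=\sum_s\{g(x_s,y_s)-g(x_{s+1},y_s)\}$ be the alternating sum round a cycle. Let $I_M$ indicate that all $2d$ factors in the density of $\gamma_d$ are at most $M$. Then $h=W I_M\operatorname{sgn}(A_d)$ is bounded and balanced. Reflection gives
$$0=E(gh_\bullet)=\tfrac12\int|A_d|\,I_M\,d\gamma_d .$$
Hence $A_d=0$ almost everywhere under $\gamma_d$, for each $d\ge2$.

Now let $X_0,Y_0,X_1,Y_1,\dots$ denote a stationary Gibbs chain for $P$, and put
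$$S_j=\sum_{s=0}^{j-1}\{g(X_s,Y_s)-g(X_{s+1},Y_s)\}.$$
Let $p_j$ be the density of $(X_0,X_j)$ relative to $Q_1\times Q_1$.

A cycle of length $i+j$ consists of two paths, of lengths $i$ and $j$, with common end points. Under $\gamma_{i+j}$ the end points have density $p_ip_j$. Given the end points, the paths are independent bridges of the chain, and $A_{i+j}$ is the difference of their sums. Independent variables that are equal are constant. So, almost everywhere on $\{p_ip_j>0\}$, both sums equal one constant that depends only on the end points. There is therefore a single measurable function $F$ with $S_j=F(X_0,X_j)$ almost surely for every $j\ge1$.

Each $p_j$ is obtained from $p_1$ by doubly stochastic averaging. By Jensen's inequality,
$$\operatorname{pr}(|S_j|>t)\le M\,(Q_1\times Q_1)(|F|>t)+\int(p_1-M)_+\,d(Q_1\times Q_1)$$
for every $M$. Thus the $S_j$ are tight, and $S_j^2/j\to0$ in probability.

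On the other hand $E(g\mid X)=E(g\mid Y)=0$. So $S_j$ is a martingale with stationary increments, and $E(S_j^2/j)=2\|g\|^2$. The variables $S_j^2/j$ are uniformly integrable. To see this, split each increment into a bounded martingale difference and one of small variance. Normalized sums of the former have bounded fourth moments, and those of the latter have small second moments. It follows that $\|g\|=0$. ∎

### 3.4. Three factors

Theorem 1 fails for three factors, and no other estimator repairs it. Let each $\Gamma_j$ be $\{0,1,2,\dots\}$. Put $q_0(0,0,0)=\frac14$, put $q_0=2^{-i-3}$ at each of the three permutations of $(i,i,i+1)$ for $i\ge0$, and put $q_0=0$ elsewhere. Let
$$f=(-1)^{x_1+x_2+x_3}.$$
Adding 2 to $f$ would make $q_1$ non-negative without affecting the argument.

**Theorem 2.** For each $t\in(-1,1)$ there is a product measure under which $P=(1+tf)q_0$, $\theta=t$ and the one-dimensional marginals agree. The Fisher information is positive definite, in the sense that
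$$\operatorname{var}(a_1+a_2+a_3)\ge\frac{1-|t|}{24}\sum_j\operatorname{var}(a_j)\tag{3.4}$$
for all $a_j\in L^2(Q_j)$. Nevertheless, the supremum over $t$ of the mean-squared error of any estimator is at least $(1+\sqrt n)^{-2}$.

*Proof.* Every function on the support of $q_0$ is additive. Choose the $a_j(0)$ to fit its value at the origin. Then choose $a_j(i+1)$, recursively, to fit its value at the permutation that has $i+1$ in position $j$. Applying this to $\log(1+tf)$ and taking $\mu_j(\{i\})=\exp\{a_j(i)\}$ gives the required measure.

On the event $x_j=i$, the function $q_0$ puts mass $2^{-i-2}$ on each sign of $f$. Hence, for all $t$, we have $Q_j(\{i\})=2^{-i-1}$ and $E(f\mid x_j)=t$.

Within this family the signs $f(Z_i)$ are sufficient, and they are independent with mean $t$. The stated bound is the minimax risk in that binomial problem (Hodges and Lehmann, 1950).

Since $P\ge(1-|t|)q_0$, it is enough to prove inequality (3.4) for $t=0$ and centred $a_j$. Put $b(i)=2^{-i/2}(a_1(i),a_2(i),a_3(i))$, so that $\sum_j\operatorname{var}(a_j)=|b|^2/2$ in the $\ell^2$-norm. Let $S$ be the shift $(Sb)(i)=b(i+1)$, and let $J$ be the $3\times3$ matrix of 1s. Dropping the contribution of the origin gives
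$$\operatorname{var}(a_1+a_2+a_3)\ge|(J-I+\sqrt2S)b|^2/8 .$$

The eigenvalues of $J-I$ are $2,-1,-1$. The operator $2+\sqrt2S$ is bounded below by $2-\sqrt2$. The adjoint of $\sqrt2S-1$ is bounded below by $\sqrt2-1$, so the operator itself has this bound on the orthogonal complement of its kernel. That kernel is spanned by the sequence $2^{-i/2}$, to which each component of $b$ is orthogonal by the centring. Finally, $(\sqrt2-1)^2/4>1/24$. ∎

The sample mean has mean-squared error at most $1/n$ here, so it is asymptotically minimax even though $V=0$ throughout the family. The reason is that $f$ is additive with terms that are not integrable. Related differences between two and three marginals were found by Simons (1977) for expectations of sums and by Petrache (2020) in optimal transport.

## 4. Variance in finite samples

### 4.1. Samplers bounded below

If $K\ge\varepsilon$, a fraction $\varepsilon$ of the draws may be regarded as having independent components. The analyst need not know which draws these are, or know $K$, to benefit from them.

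**Lemma 2.** Let $K\ge\varepsilon>0$ and $2\le k\le l$. Suppose that $h\in L^2(Q)$ has conditional mean 0 under $Q$ given any $k-1$ components. Then
$$\|T_n(h/K)\|^2\le\frac{k!\,\|h\|_Q^2}{\varepsilon^{k+1}n^k}.$$

*Proof.* Put $G=T_n(h/K)$ and $\nu=Q\times P^{n-1}$, so that $\nu\le P^n/\varepsilon$. By exchangeability,
$$\|G\|^2=E\{G\,h(Z_1)/K(Z_1)\}=E_\nu\{G\,h(Z_1)\}.$$
Write $P$ as a mixture that gives weight $\varepsilon$ to $Q$. Let $J$ consist of the index 1 and the indices of the other draws that come from $Q$.

Given $J$, all components of the draws in $J$ are independent. Moreover $G$ is unchanged when any component is permuted among these draws. We may therefore replace $h(Z_1)$ by its average $\bar h$ over the grid of $|J|^l$ recombined points.

In this average an interaction of order $j$ in $h$ has its variance divided by $|J|^j$, and $h$ has no terms of order below $k$. Hence $E_\nu(\bar h^2\mid J)\le\|h\|_Q^2|J|^{-k}$. Since $|J|-1$ is binomial with index $n-1$ and probability $\varepsilon$,
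$$E(|J|^{-k})\le k!\,E\left\{\frac1{|J|(|J|+1)\cdots(|J|+k-1)}\right\}\le\frac{k!}{(\varepsilon n)^k}.$$
The Cauchy–Schwarz inequality, with $E_\nu(G^2)\le\|G\|^2/\varepsilon$, completes the proof. ∎

For two factors we can give the order of the variance in each individual problem. Put
$$D_n=E\left(f_\perp^2\,\frac K{n+K}\right).$$

**Theorem 3.** Let $l=2$. For every $n$,
$$\operatorname{var}\{T_n(f)\}\ge\frac Vn+\frac{D_n}{4n}.$$
If $K\ge\varepsilon>0$, then also
$$\operatorname{var}\{T_n(f)\}\le\frac Vn+\frac{16D_n}{\varepsilon^3n}.$$

*Proof.* By equation (3.2) we may assume that $f=f_\perp$.

For the lower bound put $\phi=fK/(n+K)$, so that $\|\phi\|^2+n\|\phi\|_Q^2=D_n$. Let $\tilde\phi$ be $\phi$ minus its additive projection in $L^2(Q)$. Then
$$G=\sum_{i,j}\tilde\phi(X_i,Y_j)$$
is a function of the margins. Its off-diagonal terms have conditional mean 0 given any single draw. Therefore
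$$\operatorname{cov}\{G,T_n(f)\}=E(\tilde\phi f)=E(\phi f)=D_n$$
and
$$\operatorname{var}(G)\le n(\|\phi\|+\sqrt2\|\phi\|_Q)^2+2n(n-1)\|\phi\|_Q^2\le4nD_n .$$
The Cauchy–Schwarz inequality gives the lower bound.

For the upper bound put $f_1=fI(K>n)$, $f_2=f-f_1$ and
$$\alpha(x,y)=E(f_1\mid x)+E(f_1\mid y)-E(f_1).$$
Then $\|\alpha/K\|^2\le\|\alpha\|_Q^2/\varepsilon\le2\|f_1\|^2/\varepsilon$. Because $f\perp\mathcal A$, the additive projection of $f_2K$ in $L^2(Q)$ is $-\alpha$. So $h=f_2K+\alpha$ satisfies the hypothesis of lemma 2 with $k=2$, and $\|h\|_Q\le\|f_2K\|_Q$.

Writing $f=(f_1-\alpha/K)+h/K$, we obtain
$$\|T_n(f)\|\le\{1+(2/\varepsilon)^{1/2}\}\frac{\|f_1\|}{\sqrt n}+(2/\varepsilon^3)^{1/2}\frac{\|f_2K\|_Q}n.$$
Now
$$\|f_1\|^2+\|f_2K\|_Q^2/n=E\{f^2\min(1,K/n)\}\le2D_n,$$
and one more use of the Cauchy–Schwarz inequality gives the result. ∎

Suppose that the marginals agree and $K\ge\varepsilon$. Theorem 3 shows that the variance is $O(n^{-2})$ if and only if $E(f_\perp^2K)$ is finite. It also shows that the conclusion of theorem 1 cannot be strengthened. On the product of two circles, taking $q_0$ and $q_1$ to be functions of $x+y$ gives equal marginals and any desired joint distribution of $K$ and $f$. So $D_n$ can tend to 0 arbitrarily slowly, even for bounded $f$.

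### 4.2. Samplers with structural zeros

If $q_0$ vanishes on most of $\Gamma$, there are no hidden independent draws, and a typical exchange between two draws is impossible. We use cycles of logarithmic length instead. Long alternating cycles also play a central part in the planted matching problem (Ding *et al.*, 2023).

**Theorem 4.** Let $l=2$ and $K\le B$, and suppose that the maximal correlation of $X$ and $Y$ is at most $\rho<1$. There is a constant $C$, depending only on $\rho$, such that
$$\operatorname{var}\{T_n(f)\}\le\frac Vn+\frac{CB\sigma^2}{n^2}\qquad\text{for }n\ge CB\log(2B).$$

*Proof.* We may assume that $\rho\ge\frac12$. Constants depend only on $\rho$. Let $\Lambda$ be the supremum of $\|T_n(f)\|$ over $f\perp\mathcal A$ with $\|f\|=1$. It is finite, and we must show that $\Lambda\le C\sqrt B/n$.

Fix such an $f$. Let $d\ge2$ be the least integer with $24dB\rho^d\le1$, so that $d\le C\log(2B)$. With $W$ as in equation (3.3), the function
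$$h=h'-h'',\qquad h'=Wf(X_1,Y_1),\qquad h''=Wf(X_2,Y_1),$$
is balanced.

*Step 1: conditional means.* Regard $H=K-1$ as an operator from $L^2(Q_2)$ to $L^2(Q_1)$. Its norm is at most $\rho$, and its rows and columns have norm at most $\sqrt B$. Put
$$H_g=(HH^*)^{g-1}H,\qquad b_g=4\sqrt B\rho^{2g}.$$
The rows and columns of $H_g$ have norm at most $b_g$, and $|H_g|\le2\sqrt B\,b_g$.

A non-empty set $S$ divides the cycle into $|S|$ gaps. Consider consecutive elements $s,t$ of $S$, separated by a gap of length $g$. Integrating out the $g-1$ draws between them composes $2g-1$ copies of $K$ and produces the factor $1+H_g(X_t,Y_s)$. The function $f$ enters in one of two ways.

(a) In $h'_S$ with $1\in S$, it is an additional factor $f(Z_1)$, of norm 1.

(b) In $h''_S$, and in $h'_S$ with $1\notin S$, one copy of $K$ in one *marked* gap is replaced by $fK$. This kernel has zero row and column means, and $\|fK\|_Q\le\sqrt B$. The other $2g-2$ copies of $K$ in that gap may therefore be replaced by $H$. The factor for the marked gap thus has $L^2(Q)$-norm at most $b_g$.

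*Step 2: sets of size 1.* The single gap has length $d$, and its factor is evaluated at a point drawn from $P\le BQ$. Thus $\|h'_{\{1\}}-f\|\le2\sqrt B\,b_d$, and each of the other $2d-1$ terms of $h_\bullet$ has norm at most $\sqrt B\,b_d$. Hence
$$\|h_\bullet-f\|\le12dB\rho^{2d}\le\tfrac12 .\tag{4.1}$$

*Step 3: sets of size $j\ge2$.* Expand the product over the unmarked gaps, choosing either 1 or $H_g$ in each.

If 1 is chosen at least once, the cycle breaks into paths. Integrate the square of the term from the ends of these paths, leaving the factor that contains $f$ until last. An end draw enters through one component of one factor, so each step uses a row or column bound. The norm of the term is at most the product of the $b_g$ over the gaps in which 1 was not chosen.

To sum these terms over $S$, first select a gap in which 1 is chosen. This can be done in at most $j$ ways, and the length of that gap is determined by the other lengths. Each other unmarked gap contributes at most $\sum_{g\le d}(1+b_g)\le C\sqrt B$. A marked gap has at most $g$ possible positions, so it contributes at most $\sum_ggb_g\le C\sqrt B$. The total for $h'$ and $h''$ together is at most $2j(C\sqrt B)^{j-1}$.

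If 1 is never chosen, break the cycle by bounding one $H_g$ uniformly. The norm of the term is then at most $2\sqrt B(4\sqrt B)^j\rho^{2d}$. The number of sets is $\binom dj\le\rho^{-d}(1-\rho)^{-j}$, and $B\rho^d\le1$. These terms therefore total at most $(C\sqrt B)^{j-1}$. So, for a constant $C_1\ge1$,
$$\sum_{|S|=j}\|h_S\|\le(C_1\sqrt B)^{j-1}.$$

*Step 4: conclusion.* If $n\ge4C_1^2dB$, lemma 1 gives
$$\|T_n(h_\bullet)\|\le\frac{C_1\sqrt B}n\sum_{j=2}^dj\left(\frac{C_1^2jB}n\right)^{(j-2)/2}\le\frac{6C_1\sqrt B}n .$$
Since $h_\bullet-f\perp\mathcal A$, inequality (4.1) gives $\|T_n(h_\bullet-f)\|\le\Lambda/2$. Taking the supremum over $f$ yields $\Lambda\le6C_1\sqrt B/n+\Lambda/2$, as required. ∎

For a parametric family with score $f$, the Fisher information in a broken sample of size $n$ is $n^2\operatorname{var}\{T_n(f)\}$. Suppose that the conditions of theorem 4 hold and that the parameter does not affect the marginals. Then a broken sample of any size carries no more information than a multiple of $B\log(2B)$ intact pairs.

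## 5. A lower bound for all estimators

The lower bound in theorem 3 concerns unbiased estimators. We now show that the same expression limits all estimators, in a worst case problem with a prescribed distribution of $K$ and $|f|$.

**Theorem 5.** Let $l=k\ge2$. Let $\kappa>0$ and $a\ge0$ be random variables that jointly take finitely many values with rational probabilities, and let $E(\kappa)=1$. Put
$$\phi=\frac{a\kappa}{n^{k-1}+\kappa},\qquad D=E(a\kappa\phi),$$
and suppose that $D>0$ and $\phi^2\le2nD$. Then there are finite sets $\Gamma_j$, functions $q_0,q_1$ and a family of product measures with the following properties.

(a) For each measure in the family, the marginals of order $k-1$ agree, and the distribution of $(K,|f|)$ under $Q$ is that of $(\kappa,a)$.

(b) Every estimator has mean-squared error at least $D/(16n)$ for some measure in the family.

*Proof.* Put $t=(8nD)^{-1/2}$, so that $t\phi\le\frac12$. An *entry* is a triple $(\kappa,a,s)$ with $s=\pm1$. Under the two distributions $L_\pm$ on entries, $(\kappa,a)$ has the given distribution and $s$ has conditional mean $\pm t\phi$. The final inequality below is strict, so we may perturb these means to make all probabilities rational.

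*Step 1: the array.* Take $N$ large and divisible by all the denominators. Choose uniformly a function $\zeta$ from $\mathbb Z_N$ to entries whose empirical distribution is exactly $L_\pm$. Define an array on $\mathbb Z_N^k$ by
$$M(i_1,\dots,i_k)=\zeta(i_1+\dots+i_k).$$
At a cell with entry $(\kappa,a,s)$ set $q_0=\kappa$ and $f=as$, and use counting measure. Every line of the array has the same composition. So property (a) holds, and $\theta=\pm tD$.

*Step 2: moving the array into the measure.* The analyst knows $q_0$ and $q_1$, so these functions must not depend on $M$. We arrange this by additive secret sharing. Identify the entries with the elements of a cyclic group.

Let $\Gamma_j$ consist of all pairs $(i,A)$, where $i\in\mathbb Z_N$ and $A$ assigns a group element to each cell whose $j$th index is $i$. A point of $\Gamma$ determines a cell and $k$ group elements at that cell. Their sum is an entry, which defines $q_0$ and $f$ as in step 1.

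Given $M$, choose arrays $A_1,\dots,A_k$ uniformly subject to $A_1+\dots+A_k=M$. Let $\mu_j$ be counting measure on the $N$ points formed by an index $i$ and the corresponding slice of $A_j$. This product measure reproduces the problem of step 1.

The draws reveal their indices and the corresponding slices. At a cell outside the grid spanned by the observed indices, at most $k-1$ shares are seen, and these are independent and uniform. At a cell in the grid, the shares are uniform subject to their sum. Hence the indices and the entries of $M$ on the grid are sufficient for the choice between $L_+$ and $L_-$.

*Step 3: the information in the grid.* Suppose first that the indices were uniform and independent of $\zeta$. As $N\to\infty$, the $n^k$ sums on the grid would be distinct with probability tending to 1. In total variation, the entries would become independent draws from $L_\pm$, independent of the indices.

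Relative to that distribution, the actual one has density equal to the product of $\kappa$ over the $n$ sampled cells. This is a bounded function of the entries. In the limit, therefore, we observe $n$ entries from $\kappa L_\pm$ and $n^k-n$ entries from $L_\pm$, all independent.

The Kullback–Leibler divergence between signs with means $\pm\tau$ is at most $8\tau^2/3$ for $|\tau|\le\frac12$. The total divergence is thus at most
$$\tfrac83t^2\{nE(\kappa\phi^2)+n^kE(\phi^2)\}=\tfrac83t^2nD=\tfrac13 .$$
By Pinsker's inequality the total variation distance is below $0.41$ for large $N$. The mean-squared error, averaged over the two signs and the random measures, is then at least $0.59\,t^2D^2$, which exceeds $D/(16n)$. ∎

For given $\Gamma$, $q_0$ and $q_1$, consider the product measures under which $\frac12\le K\le B$, $\sigma^2\le1$ and the marginals of order $k-1$ agree. Take the minimax mean-squared error over these measures, and let $R_n$ be its supremum over all choices of $\Gamma$, $q_0$ and $q_1$ with $l$ factors.

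**Theorem 6.** For all $n\ge1$, $B\ge1$ and $l\ge k\ge2$,
$$\frac1{64\,(n+n^k/B)}\le R_n\le\frac{2^{k+2}\,k!}{n+n^k/B},$$
and $T_n(f)$ satisfies the upper bound.

*Proof.* Apply lemma 2 to $h=(f-\theta)K$, for which $\|h\|_Q^2\le B$. The variance of $T_n(f)$ is at most $\min(1/n,\,2^{k+1}k!\,B/n^k)$, which gives the upper bound.

For the lower bound, let $b$ be the integer part of $B$. In theorem 5 let $(\kappa,a)$ equal $((1+b)/2,\,1)$ with probability $1/b$, and $(\frac12,0)$ otherwise. The non-zero value of $\phi$ satisfies
$$B/(2n^{k-1}+B)\le\phi\le1,\qquad D\ge\phi/2 .$$
So $\phi^2\le2nD$, and $D/(16n)$ is at least the stated bound. If $l>k$, add factors that consist of a single point. ∎

For two factors, $K\ge\frac12$ implies that the maximal correlation is at most $\frac12$. Hence the term $B\sigma^2/n^2$ in theorem 4 cannot be improved in order, by any estimator, when $\rho\ge\frac12$.

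## 6. Maximum likelihood

It remains to justify the error that was quoted in Section 2. The bias is of the type described by Neyman and Scott (1948), and by Breslow (1981) for sparse tables.

**Proposition 1.** In the example of Section 2, let $\hat\theta$ be the maximum likelihood estimator in the product submodel. If $m\to\infty$ and $\lambda=n/m\to\infty$, then $\lambda(\hat\theta-\frac12)\to\frac16$ in probability.

*Proof.* Write the observed row and column totals as $\lambda u_i$ and $\lambda v_i$. Since $q_0>0$, there are fitted counts $\alpha_i\beta_jq_0(i,j)$ with these totals (Sinkhorn, 1967), and
$$\hat\theta=\Big(\sum_i\alpha_i\Big)\Big(\sum_j\beta_j\Big)\Big/n .$$
Put $\delta_i=m\alpha_i\beta_i/\lambda$. The likelihood equations give
$$(u_i-\delta_i)(v_i-\delta_i)=\hat\theta\delta_i,\qquad\delta_i\le\min(u_i,v_i),\qquad\operatorname{ave}(\delta_i)=1-\hat\theta .$$
Solve the quadratic and use $\operatorname{ave}(u_i)=\operatorname{ave}(v_i)=1$. This shows that $\hat\theta$ is a positive root of
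$$\Psi(w)=\operatorname{ave}\left[\{(u_i-v_i)^2+2w(u_i+v_i)+w^2\}^{1/2}\right]-3w .$$
The function $\Psi(w)/w$ is strictly decreasing, so it suffices to locate the change of sign.

The vectors $\lambda(u_i-v_i)$ and $\lambda(u_i+v_i-2)$ are sums of $n$ independent centred vectors of bounded length, whose covariance matrices have norm $O(1/m)$. The squared lengths of the two sums have means $n(1-1/m)$ and $3n(1-1/m)$, and variances $O(n+n^2/m)$. Hence, in probability,
$$\lambda\operatorname{ave}\{(u_i-v_i)^2\}\to1,\qquad\lambda\operatorname{ave}\{(u_i+v_i-2)^2\}\to3 .$$

Fix $z$ and put $w=\frac12+z/\lambda$. The expression under the square root is at least $w^2$ and equals $\frac94+\Delta_i$, where
$$\Delta_i=(u_i-v_i)^2+2w(u_i+v_i-2)+5z/\lambda+z^2/\lambda^2 .$$
Its square root is $\frac32+\Delta_i/3-\Delta_i^2/27+O(|\Delta_i|^3)$. By binomial moment bounds, the absolute moments of $u_i-1$ and $v_i-1$ of orders 3 to 6 are $O(\lambda^{-3/2})$. Therefore
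$$\lambda\Psi(w)\to\frac{1+5z}3-\frac19-3z=\frac29-\frac{4z}3$$
in probability. The limit changes sign at $z=\frac16$. ∎

The mean-squared error of $\hat\theta$ is thus at least $\{1+o(1)\}m^2/(36n^2)$. In the same example $\|(f-\theta)K\|_Q^2=(m-1)/16$, so lemma 2 gives $\operatorname{var}\{T_n(f)\}\le(m-1)/n^2$.

## 7. Conclusions

For a dependent sampler with $\frac12\le K\le B$ and equal marginals, the product submodel turns $n$ draws into the equivalent of about $n+n^2/B$, and in the worst case no estimator does better. The rate $n^{-2}$ reported by Kong *et al.* (2003) therefore extends to these samplers. To obtain it with the right dependence on $B$, maximum likelihood must be replaced, and conditioning on the margins is enough. Without conditions on $K$, the gain from equal marginals persists for two factors, although it may appear arbitrarily slowly. For three factors it may not appear at all.

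These results count draws from one sampler and say little about computing time. For two factors, expression (3.1) is a combination of ratios of permanents with non-negative entries, so it can be approximated in polynomial time (Jerrum *et al.*, 2004). We have no such algorithm for three or more factors.

Two statistical questions also remain. With structural zeros, our upper and lower bounds differ by up to a factor $\log(2B)$ when $n$ lies between $B$ and a multiple of $B\log(2B)$. For samplers such as the bivariate normal, where $K$ is neither bounded above nor bounded away from 0, theorem 1 and the lower bound of theorem 3 apply, but we have not proved a matching finite sample upper bound.
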